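# Conformal Prediction Sets Shrink by the Exponential of Shannon Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A useful feature makes conformal prediction sets smaller, and Zhang and Bates (2026) proposed this reduction as a measure of information gain. Their bounds leave open how many nats an observed reduction represents. We show that, to leading order, the answer is the logarithm of the size ratio. Let $I$ be the Shannon conditional mutual information. On any label space, the log ratio $J$ of oracle set sizes, averaged over coverage levels, satisfies $|J-I|\le\log(1+\max\{I,J\})$, and both sides of this bound are attained. When the features and response are jointly log-concave in $\mathbb R^N$, no averaging is needed: with high probability, the log ratio is $I\pm\tilde O(\sqrt I+1)$ at all coverage levels simultaneously. The proof rests on a new concentration inequality. The pointwise conditional mutual information of any log-concave vector has variance $O((I+\log N)\log N)$, whereas the known concentration of information content gives $O(N)$.

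## 1 Introduction

Split conformal prediction turns any model into a set-valued predictor whose coverage is guaranteed in finite samples (Vovk et al., 2005). Since coverage is fixed by construction, what the model knows about the label shows up in the size of its sets. It is therefore natural to score a new feature by how much it shrinks them.

Zhang and Bates (2026) gave this practice a decision-theoretic basis in classification. They bracket the reduction in expected size, up to error terms, by members of a family of generalized informations $I_\lambda$, and they show that the family integrates to Shannon information. However, each $I_\lambda$ is itself defined through set size and miscoverage, and one member need not resemble the integral. In their experiments, set size and Shannon information even rank features differently. Two questions remain, in regression as well as classification: how much Shannon information does a given shrinkage represent, and when does the coverage level matter?

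Classical tools compare each log set size with the corresponding entropy. Their errors are of order $\log\log K$ for $K$ classes after averaging over levels, and of order $\sqrt N$ for log-concave data in $\mathbb R^N$. Either can far exceed the gain being measured. We show that these errors almost entirely cancel in the ratio.

We make three contributions: (i) we give sharp bounds between average shrinkage and Shannon information, with no dependence on the label space or the calibration size; (ii) we prove that, for jointly log-concave data, the shrinkage at every single coverage level measures Shannon information; and (iii) we prove that the information density of such data fluctuates on the scale $\sqrt I+1$, up to logarithmic factors.

## 2 Preliminaries

The label $Y$ lies in a space with a $\sigma$-finite measure $|\cdot|$, which is counting measure in classification and Lebesgue measure in regression. Following Zhang and Bates, let $X^{(1)}=Z$ be the base features and $X^{(2)}=(X,Z)$ the augmented features. The variable $Z$ may be absent. Logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

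**Information density.** We assume that $Y$ has conditional densities and that $S^{(i)}=-\log p(Y\mid X^{(i)})$ is integrable for $i\in\{1,2\}$. The information density, or pointwise mutual information, is
$$\iota=S^{(1)}-S^{(2)},\qquad \mathbb E\,\iota=I=I(X;Y\mid Z).$$

**Conformal prediction.** A model is a fixed conditional density $q(\cdot\mid X^{(i)})$, and it is the *oracle* if $q=p$. We use the probability score in the form $-\log q$, with ties broken by independent uniform variables. Both models are calibrated on the same $n$ i.i.d. points.

For $1\le k\le n$, the set $\mathcal C_k(X^{(i)})$ contains the labels whose score is at most the $k$-th smallest calibration score. Its marginal coverage is $k/(n+1)$. We define the *shrinkage*
$$\hat\rho_k=\log\frac{\mathbb E|\mathcal C_k(X^{(1)})|}{\mathbb E|\mathcal C_k(X^{(2)})|},$$
where the expectations are conditional on the calibration data. The set-size reduction of Zhang and Bates equals $\mathbb E|\mathcal C_k(X^{(1)})|\,(1-e^{-\hat\rho_k})$, so the two quantities rank candidate features identically.

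**Size curves.** Let $Q_i$ be the quantile function of $S^{(i)}$. A set $\Gamma(X^{(i)})$ on which $p(\cdot\mid X^{(i)})>0$ has expected size $\mathbb E[e^{S^{(i)}}\mathbf 1(Y\in\Gamma)]$. Hence the oracle set with coverage $t$ has expected size
$$L_i(t)=\int_0^t e^{Q_i(v)}\,dv,\qquad\text{and}\qquad \tfrac t2\,e^{Q_i(t/2)}\le L_i(t)\le e^{Q_i(t)}. \tag{1}$$
By the Neyman–Pearson lemma, no predictor based on $X^{(i)}$ with coverage $t$ has smaller expected size (Sadinle et al., 2019). Thus the population shrinkage $\rho(t)=\log(L_1(t)/L_2(t))$ is non-negative.

Let $T^{(i)}_1,\dots,T^{(i)}_n$ be the randomized probability integral transforms of the calibration scores. They are i.i.d. uniform, and their $k$-th order statistic is the training-conditional coverage of $\mathcal C_k(X^{(i)})$.

**Log-concavity.** A random vector is log-concave if it has a density $e^{-V}$ with $V$ convex. Examples include uniform distributions on convex bodies and linear models with log-concave design and independent log-concave noise. By Prékopa's theorem, the class is closed under taking marginals. A vector is *isotropic* if it is centered with identity covariance.

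## 3 Shrinkage and Shannon Information

We first treat arbitrary distributions, then single coverage levels under log-concavity, and finally the concentration inequality behind the second result. The proofs are in Appendix A.

### 3.1 Shrinkage averaged over coverage levels

**Theorem 1 (Average shrinkage).** *For oracle models and every $n\ge1$, the average shrinkage $J=\mathbb E\big[\frac1n\sum_k\hat\rho_k\big]$ equals $\int_0^1\rho(t)\,dt$ and satisfies*
$$-\log(1+I)\;\le\;J-I\;\le\;\log(1+J).$$
*For every $I>0$, each inequality is an equality for some distribution.*

Thus one nat of information shrinks the sets by a factor of about $e$ in geometric mean, and $J/I\to1$ as $I\to\infty$, uniformly over all distributions. The two inequalities are dual. Passing from the size curve to the conformal entropy of Zhang and Bates exchanges the roles of $I$ and $J$.

The same argument quantifies model error. Call $q$ *calibrated* if $q(Y\mid X^{(i)})$ has the same law whether $Y$ is drawn from $p$ or from $q$.

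**Corollary 1 (Inefficiency of a calibrated model).** *Let $q$ be calibrated, with size curve $\tilde L_i$ and finite excess log loss $\mathrm{KL}^{(i)}=\mathbb E\log(p/q)(Y\mid X^{(i)})$. Then $\mathcal E^{(i)}=\int_0^1\log(\tilde L_i/L_i)$ satisfies*
$$-\log(1+\mathrm{KL}^{(i)})\le\mathcal E^{(i)}-\mathrm{KL}^{(i)}\le\log(1+\mathcal E^{(i)}).$$
*With two such models, the average shrinkage is $J+\mathcal E^{(1)}-\mathcal E^{(2)}$.*

### 3.2 Shrinkage at a single coverage level

In practice one uses a single level, which in general says little about $I$ (Section 5). Our main result shows that log-concavity suffices to recover $I$ from any one level. From here on, let $(X,Y,Z)\in\mathbb R^N$, let $d=\min\{\dim X,\dim Y\}$, and set
$$r(\ell)=\min\big\{\ell\sqrt I+\ell^2,\;\sqrt{d\ell}+\ell\big\}.$$
We measure model error by the order-two Rényi divergence $D^{(i)}=\log\mathbb E[(p/q)(Y\mid X^{(i)})]$, which vanishes for the oracle.

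**Theorem 2 (Shrinkage at every level).** *Suppose that $(X,Y,Z)$ is log-concave.*

*(a) For any models with finite $D^{(i)}$, any $n\ge1$ and any $\delta\in(0,\frac12]$, with probability at least $1-\delta$ over the calibration data,*
$$\max_{1\le k\le n}|\hat\rho_k-I|\;\le\;D^{(1)}+D^{(2)}+C\,r\Big(\log\frac{Nn}{\delta}\Big).$$

*(b) For $\tau\in(0,\frac12]$ and $t\in[\tau,1-\tau]$, we have $|\rho(t)-I|\le C\,r(\log(N/\tau))$.*

The theorem assumes no smoothness, independence or bound on condition numbers, and the models need not be log-concave. Each log set size can vary by order $\sqrt{\dim Y}$ between ordinary coverage levels, yet their difference stays near $I$. This limits the disagreement between rankings that Zhang and Bates observed in classification.

**Corollary 2 (Agreement of feature rankings).** *Let $X_1$ and $X_2$ be candidate features, each jointly log-concave with $(Y,Z)$ in dimension at most $N$. Suppose that*
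$$\sqrt{I(X_1;Y\mid Z)}-\sqrt{I(X_2;Y\mid Z)}\ge C\log(Nn/\delta).$$
*Then, with oracle models and probability at least $1-2\delta$, the feature $X_1$ gives the larger set-size reduction at every level $k$.*

### 3.3 Concentration of the information density

Theorem 2 holds because, with high probability, the new feature lowers every oracle calibration score by nearly the same amount.

**Theorem 3 (Concentration of the information density).** *Suppose that $(X,Y,Z)$ is log-concave. Let $u\ge1$ and $\ell=u+\log N$. With probability at least $1-e^{-u}$,*
$$|\iota-I|\le C\big(\sqrt{Iu\ell}+u\ell\big).$$
*In particular, $\operatorname{Var}(\iota)\le C(I+\log N)\log N$.*

The proof reveals $Y$ through Gaussian noise of decreasing variance. At each noise level, information accrues at a rate given by the squared distance between the gradients of two convex potentials, one with $X$ and one without. A single triangular coupling controls both gradients, so this distance has dimension-free fluctuations. After setting aside at most $I$ directions that the features almost determine, only $O(\ell)$ noise scales matter.

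The same coupling gives a sharp bound when $X$ or $Y$ has low dimension.

**Proposition 1 (Conditional varentropy).** *Let $(U,Y)$ be log-concave with $Y\in\mathbb R^m$, and let $S=-\log p(Y\mid U)$. Whatever the dimension of $U$,*
$$\operatorname{Var}(S)\le m,\qquad \mathbb P\big(|S-\mathbb ES|>\sqrt{2mu}+2u\big)\le2e^{-u}\quad\text{for all }u>0.$$

The information density is symmetric in $X$ and $Y$, so $\operatorname{Var}(\iota)\le4d$. Moreover, (1) and Chebyshev's inequality give $|\rho(t)-I|\le C\sqrt{\dim Y/\tau}$ on $[\tau,1-\tau]$. In scalar regression at a fixed level, the size ratio is therefore within a constant factor of $e^I$ for any number of features.

## 4 Related Work

Correia et al. (2024) bound conditional entropy from above using conformal set sizes. Behboodi et al. (2025) relate entropy and dispersion to the size of joint prediction sets for many independent test points. Our results concern one test point, and their errors scale with the information gained.

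Without features, $1+\int_0^1\log L$ is the layered entropy. Its logarithmic gap to Shannon entropy is studied by Li (2025), following Alon and Orlitsky (1994), and Goc and Flamich (2024) treat the corresponding divergence. These results give bounds like Theorem 1 when $Z$ is absent and $Y$ is either uniform or determined by $X$. Theorem 1 allows both curves to be arbitrary.

Bobkov and Madiman (2011) proved that $-\log p$ concentrates on the scale $\sqrt N$ for log-concave densities. Nguyen and Wang found the sharp variance bound $N$; see Fradelizi et al. (2016), who also report a transport proof of concentration due to Klartag. Proposition 1 is the conditional form of that variance bound. Applying the unconditional results term by term gives $\operatorname{Var}(\iota)=O(N)$. Hsieh and Cevher (2018) record such consequences and improve them under exp-concavity. We know of no earlier bound in terms of $I$ for general log-concave vectors.

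Our tools are classical. We use the coupling of Knothe (1957), together with the displacement convexity argument behind transport inequalities (McCann, 1997; Cordero-Erausquin, 2017). We also use the likelihood-ratio formula of Kailath (1969) for the observation process underlying stochastic localization (Eldan, 2013).

## 5 Examples

In place of experiments, we give explicit examples that show what can and cannot be improved. In all of them, $Z$ is absent.

**The term $\sqrt I$ is necessary.** Let $Y$ and $Y'$ be independent vectors of $m$ i.i.d. standard exponentials, and let $X=Y+Y'$. Then $S^{(1)}=\sum_jY_j$ and $S^{(2)}=\sum_j\log X_j$. Hence $I=\gamma m$, where $\gamma$ is Euler's constant. The central limit theorem and Lemma 5 give, for fixed $t$,
$$\rho(t)=I+\Big(1-\sqrt{\pi^2/6-1}\Big)\Phi^{-1}(t)\sqrt m+o(\sqrt m).$$
So Theorem 2 is optimal up to logarithmic factors.

**A single level requires an assumption.** Let $Y$ equal a fixed label with probability $t$ and be uniform on $K-1$ other labels otherwise. Let $X=Y$. For large $K$ we have $\rho(t)=\log(1/t)$, while $I\ge(1-t)\log(K-1)$.

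**The score matters.** Let $X$ be uniform on $\{1,\dots,m\}$. Given $X=b$, let $Y$ be uniform on a block of $2^b$ labels, with disjoint blocks. Then $I=\log m$. At coverage $t$, the oracle adaptive prediction sets of Romano et al. (2020) have size at most $2^{tm+2}$ without $X$, and expected size at least $t2^m/m$ with $X$. The feature makes these sets exponentially larger, so Theorem 1 fails for that score.

## 6 Discussion

With the probability score, the log ratio of oracle conformal set sizes measures Shannon information. This is true on average over coverage levels for arbitrary distributions, and at each level for log-concave distributions. In the latter case, set size and Shannon information can disagree only about features whose information is close.

**Limitations.** Theorem 2 does not cover discrete labels, and its relative error is small only when $I$ dominates the logarithmic and model error terms. We have not optimized its constants. We do not know whether the factor $\log N$ in Theorem 3 can be removed for all log-concave vectors.

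## A Proofs

Appendix A.1 proves the results on average shrinkage. Appendix A.2 develops the tools for log-concave distributions, and Appendix A.3 applies them to Theorems 3 and 2.

### A.1 Average shrinkage results

#### A.1.1 Comparison of two convex curves

**Lemma 1 (Values and slopes).** *Let $A\ge B$ be convex and strictly increasing on $[0,1)$, with $A(0)=B(0)=0$. Suppose that $\log(A/B)$ and $\log(A'/B')$ are integrable, and let $R=\int_0^1\log(A/B)$. Then*
$$\int_0^1\log(A'/B')\ge R-\log(1+R).$$

*Proof.* Let $f=\log(A/B)\ge0$ and $m=A/A'$, using right derivatives. Convexity gives $0<m(t)\le t$ and, for $s<t$,
$$m(t)\le\frac{A(s)+A'(t)(t-s)}{A'(t)}\le m(s)+t-s.$$
So $m$ has locally bounded variation and $dm\le dt$.

The positive function $w=B'A/(A'B)$ equals $1-mf'$. Integration by parts on $[a,b]\subset(0,1)$ gives
$$\int_a^bw=b-a+m(a)f(a)-m(b)f(b)+\int_{(a,b]}f\,dm\le1+af(a)+R.$$
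Since $f$ is integrable, $\liminf_{a\to0}af(a)=0$, and hence $\int_0^1w\le1+R$. By Jensen's inequality,
$$R-\int_0^1\log(A'/B')=\int_0^1\log w\le\log(1+R).\qquad\square$$

#### A.1.2 Theorem 1: Average shrinkage

By (1), $\log L_i$ is integrable. Summing over order statistics gives
$$\sum_k\log\mathbb E|\mathcal C_k(X^{(i)})|=\sum_j\log L_i(T_j^{(i)}).$$
Each $T_j^{(i)}$ is uniform, so $J=\int_0^1\rho$.

*Upper bound:* We have $\int_0^1\log L_i'=\mathbb ES^{(i)}$. Lemma 1 applied to $(L_1,L_2)$ gives $I\ge J-\log(1+J)$.

*Lower bound:* For $\lambda>0$, define
$$G_i(\lambda)=\inf_t\{\lambda L_i(t)+1-t\}=\mathbb E\min\{1,\lambda e^{S^{(i)}}\}.$$
In classification this is $\lambda$ times the conformal entropy of Zhang and Bates. Each $G_i$ is concave, and $G_1\ge G_2$. The inverses $M_i=G_i^{-1}$ are therefore convex on $[0,1)$, vanish at zero, and satisfy $M_2\ge M_1$. We claim that
$$\int_0^1\log M_i=-1-\mathbb ES^{(i)},\qquad\int_0^1\log M_i'=-1-\int_0^1\log L_i. \tag{2}$$

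Drop the index and let $T,\omega$ be independent uniform variables. The variable $\Lambda=\omega e^{-Q(T)}$ has distribution function $G$. Its quantile function is thus $M$, which gives the first identity.

Next, $L(T)$ has a non-increasing density whose value at $L(T)$ is $e^{-Q(T)}$. So $(L(T),\Lambda)$ is uniform on the region under the graph of that density. The section of this region at height $\lambda$ is an interval starting at zero, and its length is the density $G'(\lambda)$ of $\Lambda$. Given $\Lambda$, the variable $L(T)$ is therefore uniform on $(0,G'(\Lambda))$. It follows that
$$\mathbb E\log L(T)=\mathbb E\log G'(\Lambda)-1=-\int_0^1\log M'-1,$$
which is the second identity.

By (2), $\int\log(M_2/M_1)=I$ and $\int\log(M_2'/M_1')=J$. Lemma 1 applied to $(M_2,M_1)$ gives $J\ge I-\log(1+I)$.

*Equality cases:* Fix $a>0$ and let $c=1/(1+a)$. First, let $Y$ be uniform on $[0,1)$, and let $X$ be $Y$ plus independent noise modulo one, where the noise has distribution function $x^c$ on $[0,1]$. Then $L_1(t)=t$ and $L_2(t)=t^{1+a}$. So $J=a$ and $I=a-\log(1+a)$.

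Second, let $f:(0,\infty)\to(0,1]$ be non-increasing with $|\{f>\lambda\}|=c\lambda^{c-1}$ for $0<\lambda<1$. Let $X$ be uniform on $[0,1)$. Given $X$, let $Y$ be uniform on
$$\{(y_1,y_2)\in(0,\infty)\times[0,1):(y_2-X)\bmod1<f(y_1)\}.$$
This set has area one, and $Y$ has marginal density $f(y_1)$. Hence $M_2(\beta)=\beta$ and $M_1(\beta)=\beta^{1+a}$. By (2), $I=a$ and $J=a-\log(1+a)$. $\square$

#### A.1.3 Corollary 1: Inefficiency of a calibrated model

The two inequalities above use only that both curves have the form (1), with integrable scores, and that they are ordered. For a calibrated model, the score has the same law under $p$ and $q$, so $\tilde L_i$ has this form. The Neyman–Pearson lemma gives $\tilde L_i\ge L_i$, and the mean scores differ by $\mathrm{KL}^{(i)}$. This proves the bounds. The order statistic argument shows that the average shrinkage is $\int\log(\tilde L_1/\tilde L_2)=J+\mathcal E^{(1)}-\mathcal E^{(2)}$. $\square$

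### A.2 Properties of log-concave distributions

We use three published facts about a log-concave law $P$ with density $e^{-V}$ on $\mathbb R^m$.

- **(F1)** $\mathbb EV\le\inf V+m$ (Fradelizi et al., 2016, Corollary 4.5).
- **(F2)** If $m=1$ and $P$ is isotropic, then its density is at most $1$ and $P([0,\infty))\ge1/e$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).
- **(F3)** If a bounded convex set $K$ is partitioned into measurable sets $K_1,K_2,K_3$, then $P(K_3)\ge\frac{\operatorname{dist}(K_1,K_2)}{\operatorname{diam}K}\min\{P(K_1),P(K_2)\}$ (Lovász and Simonovits, 1993).

#### A.2.1 The triangular coupling

**Lemma 2 (Triangular coupling).** *Let $P$ be log-concave on $\mathbb R^N$. Let $e^{-V_k}$ be the density of its first $k$ coordinates, with $V_0=0$. Let $P'$ have a bounded density with respect to $P$, and let $D=\mathrm{KL}(P'\,\|\,P)$. There is a coupling of $\xi\sim P$ and $\xi'\sim P'$ such that, for all $k$ simultaneously,*
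$$\mathbb E\Big[V_k(\xi)+V_k(\xi')-2V_k\Big(\frac{\xi+\xi'}2\Big)\Big]\le D. \tag{3}$$
*Moreover, for $1\le m\le N$ and $S=V_N-V_{N-m}$,*
$$|\mathbb ES(\xi')-\mathbb ES(\xi)|\le\sqrt{2mD}+2D. \tag{4}$$

*Proof.* Let $\omega$ be uniform on $[0,1]^N$. Recursively, let $\xi_j$ be the $\omega_j$-quantile of the conditional law of coordinate $j$ under $P$ given $\xi_{<j}$. Define $\xi'$ from $P'$ using the same $\omega$. Almost surely,
$$a_j:=\frac{\partial\xi_j}{\partial\omega_j}=\frac1{p(\xi_j\mid\xi_{<j})},\qquad a_j':=\frac{\partial\xi'_j}{\partial\omega_j}=\frac1{p'(\xi'_j\mid\xi'_{<j})}.$$
Let $g_k$ be the density ratio of the first $k$ coordinates of $P'$ and $P$, and let $D_k=\mathbb E\log g_k(\xi')\in[0,D]$. Then
$$\sum_{j\le k}\log a_j=V_k(\xi),\qquad\sum_{j\le k}\log a_j'=V_k(\xi')-\log g_k(\xi'). \tag{5}$$

Fix $\lambda\in(0,1)$ and let $\zeta=(1-\lambda)\xi+\lambda\xi'$. The coordinate $\zeta_j$ depends only on $\omega_{\le j}$ and increases in $\omega_j$. For increasing $\varphi$ and non-negative $f$, we have $\int f(\varphi)\varphi'\le\int f$. Applying this in the variables $\omega_k,\dots,\omega_1$ in turn gives
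$$\mathbb E\Big[e^{-V_k(\zeta)}\prod_{j\le k}\big((1-\lambda)a_j+\lambda a_j'\big)\Big]\le1.$$
Let $x_j=\log(a_j'/a_j)$ and $\phi_\lambda(x)=\log(1-\lambda+\lambda e^x)-\lambda x$. Jensen's inequality and (5) yield
$$\mathbb E\big[(1-\lambda)V_k(\xi)+\lambda V_k(\xi')-V_k(\zeta)\big]+\mathbb E\sum_{j\le k}\phi_\lambda(x_j)\le\lambda D.$$
Both integrands are non-negative, the first because $V_k$ is convex. Taking $\lambda=1/2$ proves (3).

Now take $k=N$, divide by $\lambda$ and let $\lambda\to0$. Fatou's lemma gives $\mathbb E\sum_j\psi(x_j)\le D$, where $\psi(x)=e^x-1-x$. Let $\Delta=\mathbb E\sum_{j>N-m}x_j$. By convexity, $m\psi(\Delta/m)\le D$. Since $\psi(x)\ge x^2/(2+|x|)$, we get $\Delta^2\le2mD+D|\Delta|$, and so $|\Delta|\le\sqrt{2mD}+D$. Finally, (5) gives
$$\Delta=\mathbb ES(\xi')-\mathbb ES(\xi)-(D-D_{N-m}),$$
which proves (4). $\square$

#### A.2.2 Proposition 1: Conditional varentropy

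Order the coordinates as $(U,Y)$. Suppose that the event $\{S-\mathbb ES>\sqrt{2mu}+2u\}$ has probability at least $e^{-u}$. Conditioning on it gives a law $P'$ with $D\le u$, which contradicts (4). The lower tail is identical.

For the variance, let $g$ be bounded and centered, and take $dP'=(1+\epsilon g)\,dP$. Then $D=\epsilon^2\mathbb Eg^2/2+O(\epsilon^3)$. Dividing (4) by $\epsilon$ and letting $\epsilon\to0$ gives $|\mathbb E[gS]|\le\sqrt{m\,\mathbb Eg^2}$. Such $g$ are dense among the centered functions in $L^2$, so $\operatorname{Var}(S)\le m$. $\square$

#### A.2.3 Concentration at one noise level

Let $(B_s)$ be a standard Brownian motion independent of $(X,Y,Z)$, and define
$$\theta_s=sY+B_s,\qquad a_s=\mathbb E[Y\mid X,Z,\theta_s],\qquad b_s=\mathbb E[Y\mid Z,\theta_s],\qquad F_s=\sqrt s\,\|a_s-b_s\|.$$

**Lemma 3 (One noise level).** *Suppose that $(X,Y,Z)$ is log-concave. For every $s>0$ and every event $E$ with $\mathbb P(E)\ge e^{-u}$,*
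$$\Big|\mathbb E[F_s^2\mid E]^{1/2}-\mathbb E[F_s^2]^{1/2}\Big|\le4\sqrt u.$$

*Proof.* Let $\tilde Y=\theta_s/\sqrt s$, which is $\sqrt s\,Y$ plus a standard Gaussian. The vectors $(Z,\tilde Y,X)$ and $(Z,\tilde Y)$ are log-concave. Write their densities as $e^{-V}$ and $e^{-W}$, and let $\nabla$ be the gradient in $\tilde y$ only. Differentiating the Gaussian convolution gives
$$\nabla V=\tilde y-\sqrt s\,a_s,\qquad\nabla^2V=\mathrm{Id}-s\operatorname{Cov}(Y\mid X,Z,\theta_s)\preceq\mathrm{Id}.$$
Likewise, $\nabla W=\tilde y-\sqrt s\,b_s$ and $\nabla^2W\preceq\mathrm{Id}$. Thus $F_s=\|\nabla V-\nabla W\|$.

Take points $\xi,\xi'$ where $V$ is finite, and a vector $v$ in the $\tilde y$ coordinates. Joint convexity and the Hessian bound give
$$2V\Big(\frac{\xi+\xi'}2\Big)\le V(\xi+v)+V(\xi'-v)\le V(\xi)+V(\xi')+\langle\nabla V(\xi)-\nabla V(\xi'),v\rangle+\|v\|^2.$$
Minimizing over $v$, we obtain
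$$\|\nabla V(\xi)-\nabla V(\xi')\|^2\le4\Big[V(\xi)+V(\xi')-2V\Big(\frac{\xi+\xi'}2\Big)\Big].$$
The same inequality holds for $W$.

Let $P$ be the law of $(Z,\tilde Y,X)$, in this order, and let $P'$ be its law given $E$. The density ratio is at most $e^u$, so $D\le u$. Because $X$ comes last, both $V$ and $W$ are among the potentials $V_k$ of Lemma 2. Under its coupling, (3) shows that each of $\nabla V$ and $\nabla W$ changes by at most $2\sqrt u$ in $L^2$. The triangle inequality completes the proof. $\square$

#### A.2.4 Regularity at polynomial scales

**Lemma 4 (Local regularity).** *Let $\xi$ be isotropic and log-concave, with density $e^{-V}$, in dimension at most $N$, where $N\ge2$.*

*(a) For $\epsilon\in(0,1)$ and $R=1280N^2/\epsilon^3$, there is a convex set $K$ of probability at least $1-\epsilon$ such that $V$ is finite and $R$-Lipschitz on the $1/R$-neighborhood of $K$.*

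*(b) Each coordinate has conditional differential entropy $h(\xi_j\mid\xi_{-j})\ge-C\log N$.*

*Proof.* (a) Let $M=4N/\epsilon$ and $K_0=\{V\le\inf V+M\}$. By (F1) and Markov's inequality, $P(K_0)\ge1-\epsilon/4>3/4$. By (F2), for every unit vector $v$,
$$\mathbb P(\langle v,\xi\rangle>1/10)\ge1/e-1/10>1/4.$$
By separation, the convex set $K_0$ therefore contains the open ball of radius $1/10$ about the origin.

Let $\eta=\epsilon/(4M)$ and $K=(1-\eta)K_0$. For $w\in K_0$, convexity gives $V((1-\eta)w)\le V(w)+\eta M$. Hence
$$P(K)\ge(1-\eta)^Ne^{-\eta M}P(K_0)\ge1-\epsilon.$$
The open $\eta/10$-neighborhood of $K$ lies in $K_0$, where $V$ oscillates by at most $M$. Being convex, $V$ is $20M/\eta$-Lipschitz on the $\eta/20$-neighborhood. Finally, $20M/\eta=R$ and $1/R<\eta/20$.

(b) Take $\epsilon=1/2$. At any point of $K$, the density stays within a factor $e$ along a segment of length $1/R$ in direction $j$. So $-\log p(\xi_j\mid\xi_{-j})\ge-\log(eR)$ with probability at least $1/2$. This variable has variance at most one by Proposition 1. By Chebyshev's inequality, its mean is at least $-\log(eR)-2$. $\square$

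The next lemma converts score thresholds into set sizes.

**Lemma 5 (Thresholds and sizes).** *Let $(U,Y)$ be log-concave in dimension at most $N$, where $N\ge2$. Let $Q$ and $L$ be the quantile function and size curve of $S=-\log p(Y\mid U)$. For $\tau\in(0,\frac12]$, there is $\kappa\in[(\tau/N)^C,\tau/4]$, depending only on $N$ and $\tau$, such that for all $t\in[\tau,1-\tau]$,*
$$Q(t+\kappa)-Q(t-\kappa)\le1,\qquad Q(t+\kappa)-1+\log\kappa\le\log L(t)\le Q(t).$$

*Proof.* Standardize $U$, and replace $Y$ by its standardized residual from linear regression on $U$. This shifts $S$, $Q$ and $\log L$ by the same constant, so we may assume that $(U,Y)$ is isotropic.

The score is the difference of the potentials of $(U,Y)$ and $U$. Apply Lemma 4(a) to both with $\epsilon=\tau/12$, and intersect the resulting constraints with the ball of radius $\sqrt{N/\epsilon}$. This gives a convex set $K$ of probability at least $1-\tau/4$ and diameter at most $\Delta=2\sqrt{N/\epsilon}$, on which $S$ is $2R$-Lipschitz.

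Let $\kappa=\tau/(16R\Delta)$, and suppose that $Q(t+\kappa)-Q(t-\kappa)>1$. The sets
$$K_1=K\cap\{S\le Q(t-\kappa)\},\qquad K_2=K\cap\{S\ge Q(t+\kappa)\}$$
each have probability at least $\tau/2$, and they are at distance at least $1/(2R)$. The rest of $K$ has probability at most $2\kappa$. Then (F3) gives $2\kappa\ge\tau/(4R\Delta)$, a contradiction. The bounds on $L$ follow from $\kappa e^{Q(t-\kappa)}\le L(t)\le e^{Q(t)}$. $\square$

### A.3 Single-level results

#### A.3.1 Theorem 3: Concentration of the information density

Fix $u\ge1$, and write $\ell=u+\log N$ and $\epsilon=e^{-u}$. We first show that there is a deterministic number $m_u$ with
$$\mathbb P\Big(|\iota-m_u|>C\big(\sqrt{Iu\ell}+u\ell\big)\Big)\le15\epsilon. \tag{6}$$

*Step 1: Almost determined directions.* Applying an invertible linear map to $Y$, or subtracting an affine function of $Z$ from it, preserves both $\iota$ and log-concavity. We may thus assume that $(Z,Y)$ is isotropic. After rotating $Y$, we may also assume that its residual from linear regression on $(X,Z)$ has covariance $\operatorname{diag}(\sigma_j^2)$.

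For a constant $c$, let $Y'$ consist of the $m$ coordinates with $\sigma_j<N^{-c}$, and let $Y''$ consist of the others. The chain rule and Lemma 4(b) give $h(Y'\mid Z)\ge-Cm\log N$. The Gaussian maximum entropy bound gives
$$h(Y'\mid X,Z)\le m\big(\tfrac12\log(2\pi e)-c\log N\big).$$
For a large enough universal $c$, it follows that $m\le I(X;Y'\mid Z)\le I$.

Write $\iota=\iota'+\iota''$. Here $\iota'$ is the information density of $X$ and $Y'$ given $Z$, and $\iota''$ is that of $X$ and $Y''$ given $(Z,Y')$. An empty block contributes zero. By Proposition 1,
$$|\iota'-\mathbb E\iota'|\le2\sqrt{2Iu}+4u$$
except with probability $4\epsilon$.

It remains to treat $\iota''$, whose mean is at most $I$. In Steps 2 and 3, we rename $Y''$ as $Y$ and $(Z,Y')$ as $Z$. The residuals of $Y'$ and $Y''$ were uncorrelated. Hence $Y$ is isotropic, and its residual covariance after linear regression on either $U=Z$ or $U=(X,Z)$ is at least $N^{-2c}\,\mathrm{Id}$.

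*Step 2: Adding a little noise.* Let $R$ be as in Lemma 4(a), and set $\eta=N^{-c}/R$ and $s_1=4N/(\epsilon\eta^2)$. Then $\log s_1\le C\ell$. Let $\bar Y=\theta_{s_1}/s_1=Y+G$, where $G$ is Gaussian with covariance $\mathrm{Id}/s_1$. By Markov's inequality, $\mathbb P(\|G\|>\eta/2)\le\epsilon<1/2$.

Fix either choice of $U$, and let $\bar p(\cdot\mid U)$ be the conditional density of $\bar Y$. Integrating over $Y$ given $(U,G)$ shows that
$$\mathbb E\big[\bar p(\bar Y\mid U)/p(Y\mid U)\big]\le1.$$
So this ratio is at most $e^u$ except with probability $\epsilon$.

For a lower bound, apply Lemma 4(a) to the standardized $U$ and the standardized residual of $Y$. Except with probability $\epsilon$, we have $p(y\mid U)\ge p(Y\mid U)/e$ for all $y$ with $\|y-Y\|\le\eta$. If also $\|G\|\le\eta/2$, then $\bar p(\bar Y\mid U)\ge p(Y\mid U)/(2e)$.

Combining both bounds for both choices of $U$, the variable
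$$\b\iota=\log\bar p(\bar Y\mid X,Z)-\log\bar p(\bar Y\mid Z)$$
satisfies $|\iota''-\bar\iota|\le2u+4$ except with probability $6\epsilon$.

*Step 3: Integrating over noise levels.* Given $U$, the density of $\theta_s$ relative to $\mathcal N(0,s\,\mathrm{Id})$ is
$$\Lambda_s=\int e^{\langle\theta_s,y\rangle-s\|y\|^2/2}\,p(y\mid U)\,dy,\qquad\Lambda_0=1.$$
With $\mu_s=\mathbb E[Y\mid U,\theta_s]$, Itô's formula gives
$$d\log\Lambda_s=\langle\mu_s,d\theta_s\rangle-\tfrac12\|\mu_s\|^2\,ds.$$
The value $\theta_s$ is sufficient for the path up to time $s$. So the innovation $\tilde B_s=\theta_s-\int_0^sa_v\,dv$ is a Brownian motion in the filtration generated by $(X,Z)$ and $\theta$. Subtracting the formulas for the two choices of $U$ gives
$$\bar\iota=\mathcal M+\tfrac12A,\qquad\mathcal M=\int_0^{s_1}\langle a_s-b_s,d\tilde B_s\rangle,\qquad A=\int_0^{s_1}\|a_s-b_s\|^2\,ds.$$
Here $A$ is the quadratic variation of $\mathcal M$. Since $\mathbb E\|a_s-b_s\|^2\le\mathbb E\|Y\|^2\le N$, we have $\mathbb E\mathcal M=0$. The data processing inequality then gives $\mathbb EA=2\,\mathbb E\bar\iota\le2I$.

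Let $s_0=\epsilon/N$. By Markov's inequality, the interval $[0,s_0]$ contributes at most $1$ to $A$ except with probability $\epsilon$. The remainder of $A$ is
$$\Psi^2=\int_{s_0}^{s_1}F_s^2\,\frac{ds}s,\qquad\text{and we set }\psi=(\mathbb E\Psi^2)^{1/2}\le\sqrt{2I}.$$
For any event $E$ of probability at least $\epsilon$, Lemma 3 and the triangle inequality in $L^2(ds/s)$ give
$$\big|\mathbb E[\Psi^2\mid E]^{1/2}-\psi\big|\le w:=4\sqrt{u\log(s_1/s_0)}\le C\sqrt{u\ell}.$$
Consequently, each of the events $\{\Psi>\psi+w\}$ and $\{\Psi<\psi-w\}$ has probability below $\epsilon$. Except with probability $3\epsilon$, we therefore have
$$|A-\psi^2|\le2\psi w+w^2+1,\qquad A\le v:=(\psi+w)^2+1.$$
The exponential inequality for continuous martingales gives
$$\mathbb P\big(|\mathcal M|>\sqrt{2vu},\;A\le v\big)\le2\epsilon.$$
Thus $|\bar\iota-\psi^2/2|\le C(\sqrt{Iu\ell}+u\ell)$ except with probability $5\epsilon$. The three steps prove (6) with $m_u=\mathbb E\iota'+\psi^2/2$.

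*Step 4: Centering.* Let $\mu$ be a median of $\iota$. For $u\ge4$, the probability in (6) is below $1/2$, so $\mu$ lies within the stated distance of $m_u$. Hence (6) holds for all $u\ge4$ with $\mu$ in place of $m_u$ and $2C$ in place of $C$. Integrating this tail bound gives
$$\operatorname{Var}(\iota)+(I-\mu)^2=\mathbb E(\iota-\mu)^2\le C(I+\log N)\log N.$$
This proves the variance bound and allows us to replace $\mu$ by $I$ in the tail bound. Replacing $u$ by $u+3$ absorbs the factor $15$. $\square$

#### A.3.2 Theorem 2: Shrinkage at every level

The information density also equals $\log p(X\mid Y,Z)-\log p(X\mid Z)$. Theorem 3 and Proposition 1 therefore give, for all $u\ge1$,
$$\mathbb P\big(|\iota-I|>C\,r(u+\log N)\big)\le e^{-u}. \tag{7}$$
We also use that $r(\ell)\ge\ell$ and $r(a\ell)\le a^2r(\ell)$ for $a,\ell\ge1$.

*Part (b):* Let $\ell=\log(N/\tau)$, and take $\kappa$ from Lemma 5. Applying (7) with $e^{-u}=\kappa$ gives
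$$Q_1(t-\kappa)\le Q_2(t)+I+Cr(\ell),\qquad Q_2(t-\kappa)\le Q_1(t)-I+Cr(\ell).$$
By Lemma 5, both $Q_i(t-\kappa)$ and $Q_i(t)$ are within $C\ell$ of $\log L_i(t)$. The claim follows.

*Part (a):* Let $\ell=\log(Nn/\delta)$ and $\tau=\delta/(9n)$, and take $\kappa$ from Lemma 5. Fix a feature set and drop its index. Let $\tilde S$, $\tilde Q$ and $\tilde L$ be the model's score, quantile function and size curve. Since $\mathbb Ee^{\tilde S-S}=e^D$ and $\mathbb Ee^{S-\tilde S}\le1$,
$$\mathbb P(\tilde S>S+D+u)\le e^{-u},\qquad\mathbb P(\tilde S<S-u)\le e^{-u}. \tag{8}$$
In particular, $\tilde Q(t)\le Q(t+\kappa)+D+\log(1/\kappa)$ for $t\in[\tau,1-\tau]$.

We also have $L(t)\le\tilde L(t)\le e^{\tilde Q(t)}$. The first inequality is the Neyman–Pearson lemma, and the second holds because $q$ integrates to one. Lemma 5 now yields
$$\tilde Q(t)-D-C\ell\le\log\tilde L(t)\le\tilde Q(t),\qquad t\in[\tau,1-\tau]. \tag{9}$$

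By (7) and (8), each calibration point $j$ satisfies all of the following, for both $i$, except with probability $9\tau$:
$$|\iota_j-I|\le Cr(\ell),\qquad-\log\tfrac1\tau\le\tilde S_j^{(i)}-S_j^{(i)}\le D^{(i)}+\log\tfrac1\tau,\qquad T_j^{(i)}\in[\tau,1-\tau].$$
By a union bound, they hold for all $n$ points with probability at least $1-\delta$.

Termwise bounds on the difference of two sequences pass to their order statistics. On this event, for every $k$,
$$\big|S^{(1)}_{(k)}-S^{(2)}_{(k)}-I\big|\le Cr(\ell).$$
Apply (9) at $t=T^{(i)}_{(k)}$, where $\tilde Q(t)=\tilde S^{(i)}_{(k)}$ almost surely and $\tilde L(t)=\mathbb E|\mathcal C_k(X^{(i)})|$. This gives
$$\Big|\log\mathbb E|\mathcal C_k(X^{(i)})|-S^{(i)}_{(k)}\Big|\le D^{(i)}+C\ell.$$
Combining the last two displays proves part (a). $\square$

#### A.3.3 Corollary 2: Agreement of feature rankings

Let $\ell=\log(Nn/\delta)$ and $I_j=I(X_j;Y\mid Z)$. By Theorem 2(a), with probability at least $1-2\delta$, the shrinkage from $X_j$ is within $C_0(\ell\sqrt{I_j}+\ell^2)$ of $I_j$ for both $j$ and all $k$, where $C_0\ge1$ is universal.

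If $\sqrt{I_1}-\sqrt{I_2}\ge4C_0\ell$, then $\sqrt{I_1}\ge\ell$ and
$$I_1-I_2\ge4C_0\ell\big(\sqrt{I_1}+\sqrt{I_2}\big).$$
This exceeds the sum of the two errors. So $X_1$ has the larger shrinkage, and hence the larger set-size reduction, at every level. $\square$
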